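# CHARACTERIZATIONS OF EFFICIENT STATIONARY PROGRAMS IN CONVEX MODELS WITH BOUNDED STOCKS

Claude

*Autonomous unpublished manuscript*

AMS Subject Classification: 90C29, 91B62

**Summary.** We obtain a necessary and sufficient price condition for a stationary program to be efficient among all infinite-horizon programs with the same initial stock. The technology is time-invariant and convex, involves $n$ goods and keeps stocks bounded; the outcomes of each period are compared by a compatible preorder. No closedness, smoothness or constraint qualification is needed. The condition consists of a lexicographic hierarchy of at most $n$ price vectors, each with its own discount factor in $[0,1]$. It makes efficiency decidable for semialgebraic data. When the technology and the nonnegative cone are polyhedral, it can be written with componentwise inequalities and a lower triangular discount matrix. For finitely many activities and a polyhedral cone, testing efficiency is NP-complete.

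## INTRODUCTION

In finite dimensions, the lexicographical order closes the gap between the necessary and the sufficient multiplier conditions for efficiency. This was shown by Gorokhovik (1986); for the Pareto order, see also Che, Kim, Kojima and Ryan (2024). Martínez-Legaz (1990), which is our starting point, proved that for polyhedral data a triangular change of multipliers turns the lexicographical inequalities into componentwise ones.

Over an infinite horizon the gap is wider. Malinvaud (1953, 1962) showed that efficient programs have supporting prices under a nontightness assumption, and that positive supporting prices imply efficiency if the present value of capital tends to zero. Neither statement is the converse of the other. The comparison of interest and growth rates [Phelps (1965), Starrett (1970)] presupposes a price system and does not settle the case in which the rates coincide. Complete criteria are known for particular classes of models: one good [Cass (1972), Benveniste and Mitra (1979)], several goods under curvature conditions [Mitra (1976), Balasko and Shell (1980)], and certain closed models [Majumdar, Mitra and McFadden (1976)]. The last authors remark that such criteria seem to depend on quite specific properties of the technology. As far as we know, no finite multiplier characterization has been available for general convex technologies, even for stationary programs.

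We shall give one in Theorem 5, for stationary programs in any time-invariant convex technology with bounded stocks. The competing programs need not be stationary. A first price vector, with its discount factor, confines the stocks of every dominating program to a hyperplane. A second one does the same inside that hyperplane, and after at most $n$ steps what remains is a static efficiency problem. The substance of the theorem is that there is no other reason for efficiency. An example shows that $n$ different discount factors may be needed. We then obtain decidability for semialgebraic data (Corollary 7), a triangular matrix form for polyhedral data (Theorem 8), and the exact complexity for finitely many activities (Theorem 9). Theorem 8 also allows unbounded stocks if they are nonnegative and freely disposable. We do not characterize the efficiency of general nonstationary programs.

Stationary prices and the minimization of the value of capital are ideas of Malinvaud (1953). Our successive restrictions are modelled on facial reduction [Borwein and Wolkowicz (1981)]. Aubin, Frankowska and Olech (1986) used dual eigenvectors to test the controllability of strict closed convex processes. The passage from pointwise positivity to positive polynomial solutions in Lemma 4 is in the spirit of Einsiedler, Mouat and Tuncel (2003) and Dong (2022). The closest algorithmic results concern the existence of an infinite trajectory of a polyhedral relation with free initial state. That problem is decidable [Karimov, Ouaknine and Worrell (2026)] and NP-complete over the reals [Zhao, Zhao and Gan (2026)]. Here the initial state is prescribed, and the relation need be neither polyhedral nor closed.

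## DEFINITIONS AND NOTATION

Vectors are columns, $^T$ denotes transposition, and $e_1,\dots,e_n$ are the unit vectors of $R^n$. The symbol $\geq$ is understood componentwise. We write $u>_L0$ if $u\neq0$ and its first nonzero component is positive, and $u\geq_Lv$ if $u=v$ or $u-v>_L0$. Closure and relative interior are denoted by cl and ri; for their properties we refer to Section 6 of Rockafellar (1970).

Let $D\subset R^p$ be a convex cone containing $0$, and let $y\preceq y'$ mean $y'-y\in D$. We put $D_S=D\backslash(-D)$ and assume $D_S\neq\emptyset$. Note that $D_S+D\subset D_S$. A point $\hat y\in Y\subset R^p$ is efficient, written $\hat y\in\mathcal E(Y,D)$, if no $y\in Y$ satisfies $\hat y-y\in D_S$.

A *technology* is a convex set $Q\subset R^n\times R^n\times R^p$. The relation $(x,x',y)\in Q$ means that a period may begin with the stock $x$, end with the stock $x'$ and yield the outcome $y$. Outcomes are to be minimized; for instance, $-y$ may be a vector of consumptions or utilities. We fix a point $(\hat x,\hat x,\hat y)\in Q$. A *program* is a sequence $(x_t,y_t)_{t\geq0}$ with
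$$x_0=\hat x,\qquad (x_t,x_{t+1},y_t)\in Q\quad\text{for all } t .$$
The constant sequence is the *stationary program* $(\hat x,\hat y)$. It is *efficient* if no program satisfies $\hat y-y_t\in D$ for all $t$ and $\hat y-y_t\in D_S$ for some $t$. We shall use one or the other of the following hypotheses.

(H1) The sequence $(x_t)$ is bounded for every program.

(H2) If $(x,x',y)\in Q$, then $x\geq0$ and $(x+v,x',y)\in Q$ for all $v\geq0$.

For example, (H1) holds if there is a constant $\kappa$ with $\|x'\|\leq\max\{\|x\|,\kappa\}$ on $Q$.

The changes of stocks which do not worsen the outcome form the convex set
$$C=\{(x-\hat x,\,x'-\hat x)\mid (x,x',y)\in Q\text{ for some }y\preceq\hat y\},$$
which contains $0$. Given vectors $\pi_1,\pi_2,\dots$ in $R^n$, we write
$$S_i=\{z\in R^n\mid \pi_j^Tz=0\ \ (j=1,\dots,i)\},\qquad C_i=C\cap(S_i\times S_i),$$
with $S_0=R^n$ and $C_0=C$.

Let $K\subset R^n\times R^n$ be any convex set containing $0$. A *path* in $K$ is a sequence $(z_t)_{t\geq0}$ with $z_0=0$ and $(z_t,z_{t+1})\in K$ for all $t$. For $\delta\in[0,1]$, we call $\pi\in R^n$ a *$\delta$-price* for $K$ if
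$$\pi^T(z-\delta z')\geq0\quad\text{for all }(z,z')\in K\tag{1}$$
and, at the two endpoints, the following additional conditions hold. If $\delta=1$, we require
$$\pi^Tv\geq0\quad\text{whenever }(v,v)\in\operatorname{cl}K.\tag{2}$$
If $\delta=0$, we require the existence of $n\times n$ matrices $P_0,\dots,P_n$, the first row of $P_0$ being $\pi^T$, such that
$$(P_0z,\ P_1z-P_0z',\ \dots,\ P_nz-P_{n-1}z')\geq_L0\quad\text{for all }(z,z')\in K.\tag{3}$$
The blocks in (3) are read as one vector.

For $K=C$, condition (1) says that no admissible change is profitable at the prices $\pi$ and the discount factor $\delta$. Condition (2) says that, at zero interest, no stationary change lowers the value of capital. Condition (3) is the form taken by (1) when the discount factor is positive but infinitesimal.

Finally, $\mathbb F$ will be the field of real rational functions of one variable $\zeta$, ordered by their sign for small $\zeta>0$. A family of vectors *positively spans* a space over $R$ or $\mathbb F$ if every vector of the space is a finite combination of its members with nonnegative coefficients.

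## CHARACTERIZATIONS OF EFFICIENT STATIONARY PROGRAMS

The static part of our characterization rests on a result of Gorokhovik (1986), which we take from Theorem 1 of Martínez-Legaz (1990).

**Theorem 1:** Let $Y\subset R^p$ be convex and $\hat y\in Y$. Then $\hat y\in\mathcal E(Y,D)$ if and only if some matrix $A$ with at most $p$ rows satisfies $Ad>_L0$ for all $d\in D_S$ and $Ay\geq_LA\hat y$ for all $y\in Y$.

The dynamic part is contained in three lemmas. In all of them, $K\subset R^n\times R^n$ is convex and contains $0$.

**Lemma 2:** If $\pi$ is a $\delta$-price for $K$, with $\delta\in[0,1]$, then every bounded path in $K$ satisfies $\pi^Tz_t=0$ for all $t$.

**Proof:** If $0<\delta<1$, the sequence $\delta^t\pi^Tz_t$ starts at $0$, is nonincreasing by (1), and tends to $0$. Hence it vanishes.

If $\delta=1$, the sequence $\pi^Tz_t$ starts at $0$ and decreases to a finite limit $\gamma\leq0$. The averages $\frac1N\sum_{t<N}(z_t,z_{t+1})$ lie in $K$, and their two components differ by $z_N/N$. They therefore have a cluster point $(v,v)\in\operatorname{cl}K$, with $\pi^Tv=\gamma$. By (2), $\gamma=0$.

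Let $\delta=0$ and $\pi\neq0$. The subspaces $Z_k=\ker P_0\cap\dots\cap\ker P_k$ decrease and $\dim Z_0<n$, so $Z_{k-1}=Z_k$ for some $k\in\{1,\dots,n\}$. Put
$$\Phi z=(P_0z,\dots,P_kz),\qquad J(u_0,\dots,u_k)=(0,u_0,\dots,u_{k-1}).$$
The map $J$ preserves $\geq_L$, and $J^{k+1}=0$. By (3), $\Phi z\geq_LJ\Phi z'$ on $K$, whence
$$\Phi z_t\geq_LJ\Phi z_{t+1}\geq_L\dots\geq_LJ^{k+1}\Phi z_{t+k+1}=0 .$$
If $\Phi z_t=0$, it follows that $J\Phi z_{t+1}=0$. This means $z_{t+1}\in Z_{k-1}=Z_k$, that is, $\Phi z_{t+1}=0$. By induction $\Phi z_t=0$ for all $t$. ∎

**Lemma 3:** Suppose that the vectors $z-\zeta z'$, $(z,z')\in K$, do not positively span $\mathbb F^n$. Then $K$ has a nonzero $0$-price. If $K$ is a polyhedron, it also has a nonzero $\delta$-price for some $\delta\in(0,1)$.

**Proof:** A convex cone over $\mathbb F$ equals $\mathbb F^n$ exactly when it contains all the vectors $\pm e_i$. Hence, by Zorn's lemma, the given vectors lie in a maximal convex cone $H\neq\mathbb F^n$. If $v\notin H$, maximality gives $-v=h+\lambda v$ with $h\in H$ and $\lambda\geq0$, so $-v\in H$. Thus $H$ makes $V=\mathbb F^n/(H\cap-H)$ a nonzero totally ordered vector space over $\mathbb F$. Denote classes by brackets, and put
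$$u=\max_i|[e_i]|>0,\qquad O=\{v\in V\mid |v|\leq\gamma u\text{ for some real }\gamma>0\}.$$
Then $O$ is a real vector space containing $[z]$ for every $z\in R^n$. Its subspace $\zeta O$ is order convex and does not contain $u$. Therefore $O/\zeta O$ is a nonzero totally ordered real vector space.

The dimension $s$ of this space is at most $n$. Indeed, any $n+1$ elements $v_i$ of $O$ satisfy a relation $\sum f_iv_i=0$ with polynomials $f_i$ not all vanishing at $0$, and then $\sum f_i(0)v_i\in\zeta O$. Every totally ordered real vector space of dimension $s$ is isomorphic to $(R^s,\leq_L)$ [see Hausner and Wendel (1952)]. We obtain an order preserving linear surjection $c_0:O\to R^s$ with kernel $\zeta O$. Choose a linear right inverse $U$ of $c_0$, and define real linear maps $E:O\to O$ and $c_t:O\to R^s$ by
$$Ev=\zeta^{-1}(v-Uc_0v),\qquad c_t=c_0E^t .$$

If $v\geq0$ and $c_0v=\dots=c_{t-1}v=0$, then $E^tv=\zeta^{-t}v\geq0$ and so $c_tv\geq_L0$. Hence $(c_0v,\dots,c_nv)\geq_L0$ for all nonnegative $v\in O$. Moreover $c_0(\zeta v)=0$ and $E(\zeta v)=v$, so $c_t(\zeta v)=c_{t-1}v$ for $t\geq1$. Define $P_tz=c_t[z]$ for $z\in R^n$, adding $n-s$ zero rows at the bottom. Taking $v=[z]-\zeta[z']\geq0$, we get (3), whose first component is (1).

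The first row of $P_0$ is not zero. Indeed, $U(1,0,\dots,0)^T\leq\gamma u$ for some real $\gamma>0$, so the first component of $c_0u$ is positive, and $u=\pm[e_i]$ for some $i$.

If $K$ is a polyhedron, the cone it generates is generated by finitely many points $(z^j,z'^j)\in K$. The Farkas lemma, which holds over any ordered field, gives a nonzero $\pi(\zeta)\in\mathbb F^n$ with $\pi(\zeta)^T(z^j-\zeta z'^j)\geq0$ for all $j$. For small $\delta>0$, $\pi(\delta)$ is a nonzero $\delta$-price. ∎

The next lemma is the main step. It builds an infinite path out of the mere absence of prices.

**Lemma 4:** If $K$ has no nonzero $\delta$-price for any $\delta\in[0,1]$, there is a path in $K$ with $(z_t,z_{t+1})\in\operatorname{ri}K$ for all sufficiently large $t$. If $K$ is a polyhedron, the hypothesis is needed only for $\delta\in(0,1]$.

**Proof:** For $w=(z,z')$, write $g_w(\zeta)=z-\zeta z'$. We first reduce $K$ to finitely many points.

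By Lemma 3, the vectors $g_w$, $w\in K$, positively span $\mathbb F^n$. Expressing the $\pm e_i$ by means of them, we see that finitely many suffice, and that the values of these at $\delta$ positively span $R^n$ for all $\delta$ in some interval $(0,\eta)$.

A convex cone other than $R^n$ lies in a closed half-space with $0$ on its boundary. The hypothesis therefore implies that the vectors $g_w(\delta)$, $w\in K$, positively span $R^n$ for each $\delta\in(0,1)$. For $\delta=1$ they do so together with the vectors $v$ such that $(v,v)\in\operatorname{cl}K$. In each case a finite subfamily suffices, and it still positively spans for nearby values of $\delta$.

By the compactness of $[\eta,1]$, we find points $w_1,\dots,w_k\in K$ and $w_j=(v_j,v_j)\in\operatorname{cl}K$ $(k<j\leq m)$ such that the polynomial matrix
$$G(\zeta)=\big(g_{w_1}(\zeta),\dots,g_{w_k}(\zeta),v_{k+1},\dots,v_m\big)$$
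has two properties. Its first $k$ columns positively span $\mathbb F^n$, and the columns of $G(\delta)$ positively span $R^n$ for every $\delta\in(0,1]$. Adding a point if necessary, we may suppose $w_1\in\operatorname{ri}K$.

We next construct a polynomial solution of $Ga=0$ which is positive on $(0,1]$. A finite positively spanning family has a linear relation with all coefficients positive, since minus the sum of its members is a nonnegative combination of them. After multiplication by squares of denominators, this gives polynomial solutions $b,b'$ such that, in $\mathbb F$,
$$b_j>0\ \ (j\leq k),\qquad b_j=0\ \ (j>k),\qquad b_j'>0\ \ (j\leq m).$$
Let $l$ be the order of vanishing of $b_1$ at $0$. Put $a^0=b+\zeta^lb'$, and let $\nu_j$ be the order of vanishing of $a^0_j$ at $0$. Lowest order terms of positive elements cannot cancel, so
$$\nu_1\leq l\leq\nu_j\qquad(j>k).\tag{4}$$

Let $\mathcal M$ be the set of polynomial vectors $f=(f_1,\dots,f_m)$ such that $a_j=\zeta^{\nu_j}f_j$ defines a solution of $Ga=0$. It is a module over $R[\zeta]$. We claim that for each $\delta\in[0,1]$ it contains an element whose components are all positive at $\delta$.

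For $\delta=0$, such an element is given by $a^0$. For $\delta>0$, take a vector $\alpha$ with positive components and $G(\delta)\alpha=0$, and choose $n$ columns of $G$ whose determinant $h(\zeta)$ does not vanish at $\delta$. Keep the other unknowns equal to the corresponding $\alpha_j$ and solve for these $n$ by Cramer's rule. The resulting rational solution has the value $\alpha$ at $\delta$. Multiplying it by $h^2\zeta^{\max_j\nu_j}$ proves the claim.

By compactness there are finitely many $f^i\in\mathcal M$ and a continuous partition of unity $(\varphi_i)$ such that all components of $\sum\varphi_if^i$ are positive on $[0,1]$. Replacing the $\varphi_i$ by uniformly close polynomials, we obtain $f\in\mathcal M$ with all components positive on $[0,1]$, and hence on $[0,\rho]$ for some $\rho>1$.

We now turn $f$ into a path. Pólya's theorem [Theorem 56 in Hardy, Littlewood and Pólya (1952)] states that a form which is positive on the standard simplex acquires nonnegative coefficients when multiplied by a high power of the sum of the variables. Applied in the variables $\zeta/\rho$ and $1-\zeta/\rho$, it gives, for large $N$,
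$$f_j(\zeta)=\sum_{i=0}^Nc_{ji}\,\zeta^i(1-\zeta/\rho)^{N-i},\qquad c_{ji}\geq0,\quad c_{j0}=f_j(0)>0 .$$
Consequently the functions
$$\mu_j(\zeta)=\frac{\zeta^{\nu_j}f_j(\zeta)}{(1-\zeta/\rho)^{N+1}}=\sum_{i=0}^N\frac{c_{ji}\,\zeta^{\nu_j+i}}{(1-\zeta/\rho)^{i+1}}$$
satisfy $G\mu=0$. The Taylor coefficient of $\zeta^t$ in $\mu_j$ is zero for $t<\nu_j$ and positive for $t\geq\nu_j$, and it tends to zero geometrically.

Put $\lambda_j=\mu_j$ for $j\leq k$ and $\lambda_j=\mu_j/(1-\zeta)$ for $j>k$. The Taylor coefficients $\lambda_{jt}$ of these functions have the same signs as those of $\mu_j$, and they converge geometrically as $t\to\infty$. After scaling, we may suppose $\sum_j\lambda_{jt}\leq1$ for all $t$. Since $g_{w_j}=(1-\zeta)v_j$ for $j>k$, we have
$$\sum_{j=1}^m\lambda_j(\zeta)\,g_{w_j}(\zeta)=0.\tag{5}$$

Define $(z_t,z'_t)=\sum_j\lambda_{jt}w_j$. Comparing coefficients in (5) gives $z_0=0$ and $z_{t+1}=z'_t$. For $t<\nu_1$, by (4), the point $(z_t,z_t')$ is a convex combination of $0,w_1,\dots,w_k$, so it lies in $K$. For $t\geq\nu_1$, it is a convex combination of points of $\operatorname{cl}K$ in which $w_1\in\operatorname{ri}K$ has positive weight, so it lies in $\operatorname{ri}K$. ∎

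We can now prove the main result.

**Theorem 5:** Let $Q$ be convex and assume (H1). The following statements are equivalent:

1°) The stationary program $(\hat x,\hat y)$ is efficient.

2°) There exist $r\in\{0,\dots,n\}$, linearly independent vectors $\pi_1,\dots,\pi_r\in R^n$, numbers $\delta_1,\dots,\delta_r\in[0,1]$ and a matrix $A$ with at most $p$ rows such that
$$\pi_i\text{ is a }\delta_i\text{-price for }C_{i-1}\qquad(i=1,\dots,r),$$
$$Ad>_L0\quad\text{for all }d\in D_S,$$
$$Ay\geq_LA\hat y\quad\text{for all }(x,x',y)\in Q\text{ with }x-\hat x,\ x'-\hat x\in S_r .$$

**Proof:** Assume 2°), and consider a program with $y_t\preceq\hat y$ for all $t$. Then $z_t=x_t-\hat x$ is a bounded path in $C$. By Lemma 2 it is successively a path in $C_1,\dots,C_r$. Hence $Ay_t\geq_LA\hat y$, which excludes $\hat y-y_t\in D_S$.

For the converse, take a sequence of maximal length of linearly independent vectors $\pi_1,\dots,\pi_r$ such that each $\pi_i$ is a $\delta_i$-price for $C_{i-1}$, for some $\delta_i\in[0,1]$. Put
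$$K=C_r+(S_r^\perp\times S_r^\perp).$$
A $\delta$-price $\pi$ for $K$ is also one for $C_r$. Applying (1) to the points $(z,0)$ with $z\in S_r^\perp$, we find $\pi\in S_r$. By maximality, $\pi=0$. Lemma 4 therefore applies to $K$. Orthogonal projection onto $S_r\times S_r$ maps $K$ onto $C_r$ and $\operatorname{ri}K$ onto $\operatorname{ri}C_r$. So there is a path in $C_r$ with $(z_t,z_{t+1})\in\operatorname{ri}C_r$ for large $t$.

Let $Y$ be the set of outcomes $y$ of the points $(x,x',y)\in Q$ with $x-\hat x,\,x'-\hat x\in S_r$. It is convex and contains $\hat y$. Suppose $\hat y\notin\mathcal E(Y,D)$. Then some $w^*\in C_r$ is realized in $Q$ with an outcome $y^*$ such that $\hat y-y^*\in D_S$.

Every point of $\operatorname{ri}C_r$ has the form $\theta w^*+(1-\theta)w$ with $0<\theta<1$ and $w\in C_r$. Since $Q$ is convex and $D_S+D\subset D_S$, such a point is also realized with an outcome in $\hat y-D_S$. Thus the stocks $\hat x+z_t$ belong to a program with $\hat y-y_t\in D$ for all $t$ and $\hat y-y_t\in D_S$ for all large $t$. This contradicts 1°). Hence $\hat y\in\mathcal E(Y,D)$, and Theorem 1 provides $A$. ∎

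Hypothesis (H1) plays no part in the proof of 1°) $\Rightarrow$ 2°). If $C$ is a polyhedron, that proof can be carried out with all $\delta_i>0$, by the last assertion of Lemma 4. The construction also describes how an inefficient program can be improved.

**Corollary 6:** Let $Q$ be convex and compact, and let $D$ be closed. If $(\hat x,\hat y)$ is not efficient, it is dominated by a program which uses only convex combinations of finitely many points of $Q$, converges geometrically, and is strictly better in all but finitely many periods.

**Proof:** Take $K$ and $Y$ as in the preceding proof. Since 2°) fails, $\hat y\notin\mathcal E(Y,D)$, and we have $w^*$ and $y^*$ as there. Now $K$ is closed, so all the points $w_j$ in the proof of Lemma 4 lie in $K$; we include $w^*$ among $w_1,\dots,w_k$. Realize the projection of each $w_j$ by a point of $Q$ with outcome $\preceq\hat y$, using $y^*$ for $w^*$. In period $t$, give these points the weights $\lambda_{jt}$ and give $(\hat x,\hat x,\hat y)$ the remaining weight. ∎

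**Corollary 7:** Let the convex sets $Q$ and $D$ be semialgebraic, and assume (H1) for every initial stock. Then the efficient stationary programs form a semialgebraic subset of $R^n\times R^p$. It can be computed from descriptions of $Q$ and $D$ with rational coefficients.

**Proof:** Statement 2°) of Theorem 5, including (2) and (3), is a first order formula over the real field in the variables $(\hat x,\hat y)$. Apply effective quantifier elimination [see Basu, Pollack and Roy (2006)]. ∎

Three examples, all with $p=1$ and $D=R_+$, show that the various features of Theorem 5 are needed.

First, let $f$ be concave and differentiable, and let $Q$ be given by $x,x'\in[0,1]$ and $x'-y\leq f(x)$. Take $0<\hat x<1$ and $\hat y=\hat x-f(\hat x)$. Here $r=0$ is impossible, and a nonzero $\pi$ satisfies (1) exactly when $\pi>0$ and $\delta f'(\hat x)=1$. So the program is efficient if and only if either $f'(\hat x)>1$ or $\hat x$ is the least maximizer of $f(x)-x$. This is the classical one-good criterion. The golden rule requires $\delta=1$, and the word "least" comes from (2).

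Second, let $Q$ be given by $0\leq x\leq1$, $x'\geq0$, $y\leq0$ and $x'-y\leq\sqrt x$. The stationary program $(0,0)$ is the only program starting at $0$, so it is efficient. Again $r=0$ is impossible. For $\pi\neq0$, (1) forces $\pi>0$ and $x\geq\delta\sqrt x$ on $[0,1]$. Hence $\delta=0$ cannot be dispensed with.

Third, let $0<\theta_1<\dots<\theta_n<1$. Let $Q$ consist of the points with $x,x'\in[-1,1]^n$ and
$$x_i'=x_i/\theta_i+u_{i-1}-u_i\quad(i=1,\dots,n),\qquad y=-u_n,$$
for some $u_1,\dots,u_n\in[0,1]$, where $u_0=0$ and subscripts denote components. Take $(\hat x,\hat y)=(0,0)$. By (1), the $i$-th component of a $\delta$-price vanishes unless $\delta=\theta_i$, and the components are nonnegative and nonincreasing. Thus a nonzero price is a positive multiple of $e_1$, with $\delta=\theta_1$. Passing to $C_1$ forces $u_1=0$ and leaves the same example with $n-1$ goods, and $y<0$ remains possible until the last step. The program is therefore efficient, and 2°) holds only with $r=n$ and $\delta_i=\theta_i$ for all $i$.

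For $n\geq2$, time-dependent scalar multipliers are of no use in this example. Suppose $m_t\geq0$ and $m_ty+q_t^Tx-q_{t+1}^Tx'\geq0$ on $Q$ for all $t$. Then $q_{t,i}=\theta_i^tq_{0,i}$ and $q_{t+1,1}\geq q_{t+1,n}\geq m_t$. Since $\theta_1<\theta_n$, this forces $q_{0,n}=0$ and $m_t=0$ for all $t$. By contrast, every Pareto point of a finite-dimensional polyhedron is supported by positive weights [Isermann (1974)].

The componentwise form of the results of Martínez-Legaz (1990) does survive over an infinite horizon, provided that the discount factor is replaced by a triangular matrix.

**Theorem 8:** Let $Q$ be a convex polyhedron, let $D$ be polyhedral, and assume (H1) or (H2). The following statements are equivalent:

1°) The stationary program $(\hat x,\hat y)$ is efficient.

2°) There exist $s\in\{1,\dots,n+1\}$, an $s\times p$ matrix $M$, an $s\times n$ matrix $\Pi=(\pi_1,\dots,\pi_s)^T$ and a lower triangular $s\times s$ matrix $\Delta$ with diagonal elements $\delta_i\in(0,1]$ such that
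$$Md\geq0\quad\text{for all }d\in D,\qquad Md\neq0\quad\text{for all }d\in D_S,$$
$$My+\Pi x-\Delta\Pi x'\ \geq\ M\hat y+\Pi\hat x-\Delta\Pi\hat x\quad\text{for all }(x,x',y)\in Q,\tag{6}$$
$$\pi_i^Tv\geq0\quad\text{whenever }\delta_i=1\text{ and }(v,v)\in C_{i-1}.$$

**Proof:** Assume 2°). The sets $C_i$ are polyhedra, and $My\leq M\hat y$ when $y\preceq\hat y$. The $i$-th row of (6) and the last condition therefore show that $\pi_i$ is a $\delta_i$-price for $C_{i-1}$. Consider a program with $y_t\preceq\hat y$ for all $t$, and put $z_t=x_t-\hat x$. We show by induction on $i$ that $\pi_i^Tz_t=0$ for all $t$. Under (H1) this is Lemma 2.

Under (H2), the induction hypothesis places all $z_t$ in the polyhedron $X=\{z\in S_{i-1}\mid z\geq-\hat x\}$. Every recession direction $v$ of $X$ satisfies $(v,0)\in C_{i-1}$, so $\pi_i^Tv\geq0$. Hence $\pi_i^Tz$ is bounded below on $X$. If $\delta_i<1$, the nonincreasing sequence $\delta_i^t\pi_i^Tz_t$ starts at $0$ and has a nonnegative limit, so it vanishes.

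If $\delta_i=1$, linear programming duality applied to (2) gives $\sigma\in R^n$ with
$$\pi_i^Tz'+\sigma^T(z-z')\geq0\quad\text{on }C_{i-1}.$$
Taking the points $(v,0)$ again, we see that $\sigma^Tz$ is bounded below on $X$. Summation gives $\sum_{t=1}^N\pi_i^Tz_t\geq\sigma^Tz_N$, so these sums are bounded below. Since $\pi_i^Tz_t$ is nonincreasing and starts at $0$, it vanishes. This completes the induction.

Now (6) gives $M(\hat y-y_t)\leq0$. Hence $M(\hat y-y_t)=0$ and $\hat y-y_t\notin D_S$, which proves 1°).

Conversely, assume 1°). By the observations following Theorem 5, its statement 2°) holds with all $\delta_i>0$. Write $D=\{d\mid Bd\geq0\}$ and $(z,z',c)=(x-\hat x,x'-\hat x,y-\hat y)$. For $i=1,\dots,r$ in turn, the function $\pi_i^T(z-\delta_iz')$ has minimum $0$ on $Q$ under the constraints $Bc\leq0$ and $\pi_j^Tz=\pi_j^Tz'=0$ $(j<i)$. By duality there are a vector $\mu_i\geq0$ and numbers $\alpha_{ij},\beta_{ij}$ with
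$$\mu_i^TBc+\pi_i^T(z-\delta_iz')+\sum_{j<i}\pi_j^T(\alpha_{ij}z+\beta_{ij}z')\geq0\quad\text{on }Q.$$
Replace $\pi_i$ by $\pi_i+\sum_{j<i}\alpha_{ij}\pi_j$. This changes neither the subspaces $S_j$ nor the values of $\pi_i$ on $S_{i-1}$. The inequality becomes the $i$-th row of (6), with $\mu_i^TB$ as the $i$-th row of $M$ and $\Delta_{ij}=-\beta_{ij}-\delta_i\alpha_{ij}$.

Finally, on $Q$ the constraints $Bc\leq0$ and $z,z'\in S_r$ imply $-c\notin D_S$, that is, $Bc=0$. Apply duality in the same way to the sum of the components of $Bc$. We obtain a vector $\mu_{r+1}$ with positive components such that
$$\mu_{r+1}^TBc+\sum_{j\leq r}\pi_j^T(\alpha_jz+\beta_jz')\geq0\quad\text{on }Q.$$
This is a last row of (6), with $\pi_{r+1}=\sum\alpha_j\pi_j$, $\delta_{r+1}=1/2$ and $\Delta_{r+1,j}=-\beta_j-\alpha_j/2$. Since $\mu_{r+1}^TBd>0$ for $d\in D_S$, statement 2°) holds with $s=r+1$. ∎

Under (H2), this theorem covers balanced growth in von Neumann models. Indeed, if $Q$ is a cone and $g>0$, the program $(g^t\hat x,g^t\hat y)$ is efficient exactly when $(\hat x,\hat y)$ is efficient for the technology $\{(x,x',y)\mid(x,gx',y)\in Q\}$.

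For polyhedral data and a finite horizon, efficiency is tested by one linear program. Our last theorem shows that the search for the discount factors makes the infinite horizon harder, unless P = NP.

**Theorem 9:** Let $Q$ be the convex hull of a given list of rational points, let $D=\{d\mid Bd\geq0\}$ with $B$ rational, and let $(\hat x,\hat x,\hat y)\in Q$ be rational. Deciding whether $(\hat x,\hat y)$ is efficient is NP-complete. It is NP-hard already for $p=1$ and $D=R_+$.

**Proof:** We begin with membership in NP. Let $(x^j,x'^j,y^j)$ be the given points, and put
$$\Lambda=\Big\{\lambda\ \Big|\ \lambda\geq0,\ \sum\lambda_j=1,\ B\big(\hat y-\sum\lambda_jy^j\big)\geq0\Big\},\qquad\Gamma\lambda=\sum\lambda_j(x^j-\hat x,\,x'^j-\hat x).$$
Denote the inequalities defining $\Lambda$ by $s_i(\lambda)\geq0$. Call a point *usable* if it is a term of a sequence in $\Lambda$ whose images under $\Gamma$ are the successive pairs $(z_t,z_{t+1})$ of a path. Let $I^*$ be the set of indices $i$ such that $s_i$ vanishes at all usable points. Efficiency means that $I^*$ contains all the indices coming from $B$. It is therefore enough to give, for any proper subset $I$ of $I^*$, a short certificate that one further index lies in $I^*$.

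Let $\Lambda_I$ be the face of $\Lambda$ on which $s_i=0$ for $i\in I$, and let $W$ be the linear span of $\Gamma\Lambda_I$. Let $S$ be the set of all terms of paths in $W$. Then
$$S=\{z_n\mid z_0=0,\ (z_t,z_{t+1})\in W\ \ (0\leq t<2n)\}.$$
Indeed, the subspaces of states admitting $t$ further steps decrease with $t$, and the subspaces of states reached at time $t$ by infinite paths increase with $t$. In each chain a term determines the next, so both chains are constant from $t=n$ on. Thus $W$ and the subspace $S$ are computable in polynomial time from $I$ and the original data.

The polytope $\Lambda'=\{\lambda\in\Lambda_I\mid\Gamma\lambda\in S\times S\}$ contains all usable points. If some $s_i$ with $i\notin I$ vanishes on $\Lambda'$, linear programming certifies $i\in I^*$.

Otherwise all these $s_i$ are positive on $\operatorname{ri}\Lambda'$. Then $\operatorname{ri}\Lambda'\subset\operatorname{ri}\Lambda_I$, and no point of $\operatorname{ri}\Lambda'$ is usable, since $I\neq I^*$. So no path in $\Gamma\Lambda'$ meets $\operatorname{ri}\Gamma\Lambda'=\Gamma(\operatorname{ri}\Lambda')$. Lemma 4, applied to $\Gamma\Lambda'+(S^\perp\times S^\perp)$, gives a $\delta$-price $\pi\in S\backslash\{0\}$ for $\Gamma\Lambda'$, with $\delta\in(0,1]$.

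The function $\phi(\lambda)=\pi^T(z-\delta z')$, where $(z,z')=\Gamma\lambda$, has minimum $0$ on $\Lambda'$. It is not identically zero there. Indeed, $\Gamma\Lambda'=\Gamma\Lambda_I\cap(S\times S)$ meets $\operatorname{ri}\Gamma\Lambda_I$, so it spans $W\cap(S\times S)$. If $\phi$ vanished on $\Lambda'$, every path in $W$ would satisfy $\pi^Tz_t=\delta\pi^Tz_{t+1}$, and $\pi$ would be orthogonal to $S$. By duality we obtain an identity
$$\phi=\sum_{i\notin I}\mu_is_i+\psi,\qquad\mu\geq0,\tag{7}$$
where $\psi$ is a linear combination of the affine equations defining $\Lambda'$ and, after scaling, $\mu_{i_0}=1$ for some $i_0\notin I$. Conversely, any such identity proves $i_0\in I^*$ by Lemma 2, provided that (2) holds when $\delta=1$.

For $\delta=1$, identity (7) and the dual form of (2) make up a rational linear system in $\pi$ and the multipliers, which can be tested in polynomial time. For $\delta\in(0,1)$, (7) is a linear system whose coefficients are affine in $\delta$. Write it in standard form, and take as certificate the row and column indices of a feasible basis. Feasibility of this basis is a sign condition on polynomially many minors. These are polynomials in $\delta$ computable in polynomial time. The existence of $\delta\in(0,1)$ satisfying such a univariate sign condition is decidable in polynomial time [see Basu, Pollack and Roy (2006)]. This proves membership in NP.

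For hardness, we encode a truth assignment in the digits of $\delta$; a related use of digits and linearized products occurs in Matsui (1996). Given a formula in conjunctive normal form with $k$ variables, consider the unknown vector $\pi=(h,(b_i)_{1\leq i\leq k},(c_{ji})_{1\leq j<i\leq k})$ and the inequalities
$$0\leq b_i\leq h,\qquad0\leq c_{ji}\leq b_i,\qquad b_i+b_j-h\leq c_{ji}\leq b_j,$$
$$\delta b_i-\sum_{j<i}3^{-j}c_{ji}\ \geq\ 3^{-i}b_i,$$
$$\delta(h-b_i)-\sum_{j<i}3^{-j}(b_j-c_{ji})\ \leq\ \tfrac12\,3^{-i}(h-b_i).$$
For each clause we also require that the values of its literals sum to at least $h$, where the $i$-th variable has value $b_i$ and its negation has value $h-b_i$.

A nonzero solution has $h>0$, and we normalize $h=1$. If $b_j\in\{0,1\}$ for all $j<i$, then $c_{ji}=b_jb_i$. With $\tau_i=\delta-\sum_{j<i}3^{-j}b_j$, the inequalities containing $\delta$ then read
$$b_i(\tau_i-3^{-i})\geq0,\qquad(1-b_i)(\tau_i-\tfrac12\,3^{-i})\leq0 .$$
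They force $b_i\in\{0,1\}$. By induction, a nonzero solution for any $\delta$ gives a satisfying assignment. Conversely, a satisfying assignment $b$ gives a solution with $h=1$, $c_{ji}=b_jb_i$ and $\delta=\sum_i3^{-i}b_i+3^{-k-1}\in(0,1)$.

Each inequality has the form $\pi^T(z^l-\delta z'^l)\geq0$. Let $Q$ be the convex hull of $0$, the points $(z^l,z'^l,0)$ and the point $(e_1,0,-1)$, where $e_1$ corresponds to the coordinate $h$. Take $(\hat x,\hat y)=(0,0)$ and $D=R_+$.

If the formula is satisfiable, the solution above is a $\delta$-price for $C$. Since $h>0$, a point of $Q$ with $\pi^Tx=\pi^Tx'=0$ gives zero weight to $(e_1,0,-1)$, so its outcome is $0$. Statement 2°) of Theorem 5 then holds with $r=1$ and $A=(1)$.

If the formula is unsatisfiable, $C$ has no nonzero $\delta$-price for any $\delta$. Statement 2°) could then hold only with $r=0$, which the point $(e_1,0,-1)$ excludes. Thus the program is efficient exactly when the formula is satisfiable. ∎

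## REFERENCES

Aubin, J.-P.; Frankowska, H.; Olech, C. (1986): Controllability of convex processes. SIAM J. Control Optim. 24: 1192–1211.

Balasko, Y.; Shell, K. (1980): The overlapping-generations model, I: The case of pure exchange without money. J. Econ. Theory 23: 281–306.

Basu, S.; Pollack, R.; Roy, M.-F. (2006): Algorithms in real algebraic geometry, 2nd ed. Springer, Berlin.

Benveniste, L. M.; Mitra, T. (1979): Characterizing inefficiency of infinite-horizon programs in nonsmooth technologies. In: General equilibrium, growth, and trade, Academic Press, New York.

Borwein, J. M.; Wolkowicz, H. (1981): Regularizing the abstract convex program. J. Math. Anal. Appl. 83: 495–530.

Cass, D. (1972): On capital overaccumulation in the aggregative, neoclassical model of economic growth: a complete characterization. J. Econ. Theory 4: 200–223.

Che, Y.-K.; Kim, J.; Kojima, F.; Ryan, C. T. (2024): "Near" weighted utilitarian characterizations of Pareto optima. Econometrica 92: 141–165.

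Dong, R. (2022): Solving homogeneous linear equations over polynomial semirings. arXiv:2209.13347.

Einsiedler, M.; Mouat, R.; Tuncel, S. (2003): When does a submodule of $(R[x_1,\dots,x_k])^n$ contain a positive element? Monatsh. Math. 140: 267–283.

Gorokhovik, V. (1986): Dual characteristics of minimality in preordered vector spaces. In: Internationale Tagung Mathematische Optimierung – Theorie und Anwendungen, Eisenach, pp. 58–61.

Hardy, G. H.; Littlewood, J. E.; Pólya, G. (1952): Inequalities, 2nd ed. Cambridge University Press.

Hausner, M.; Wendel, J. G. (1952): Ordered vector spaces. Proc. Amer. Math. Soc. 3: 977–982.

Isermann, H. (1974): Proper efficiency and the linear vector maximum problem. Oper. Res. 22: 189–191.

Karimov, T.; Ouaknine, J.; Worrell, J. (2026): Termination is decidable for linear constraint loops over the reals. arXiv:2612.11770.

Majumdar, M.; Mitra, T.; McFadden, D. (1976): On efficiency and Pareto optimality of competitive programs in closed multisector models. J. Econ. Theory 13: 26–46.

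Malinvaud, E. (1953): Capital accumulation and efficient allocation of resources. Econometrica 21: 233–268.

Malinvaud, E. (1962): Efficient capital accumulation: a corrigendum. Econometrica 30: 570–573.

Martínez-Legaz, J. E. (1990): Characterizations of efficient solutions under polyhedrality assumptions. Mathematics Preprint Series No. 75, Universitat de Barcelona.

Matsui, T. (1996): NP-hardness of linear multiplicative programming and related problems. J. Global Optim. 9: 113–119.

Mitra, T. (1976): On efficient capital accumulation in a multi-sector neoclassical model. Rev. Econ. Stud. 43: 423–429.

Phelps, E. S. (1965): Second essay on the golden rule of accumulation. Amer. Econ. Rev. 55: 793–814.

Rockafellar, R. T. (1970): Convex analysis. Princeton University Press.

Starrett, D. A. (1970): The efficiency of competitive programs. Econometrica 38: 704–711.

Zhao, Y.; Zhao, T.; Gan, T. (2026): On the termination of linear constraint loops. arXiv:2612.20477.
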